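# The Bandwidth Limit of Decentralized Second-Order Methods for Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $n$ nodes can follow the minimizer of a sum of time-varying quadratic functions over links of limited bandwidth. Nodes know their own Hessians and may send arbitrary messages of $B$ bits per time slot. In high dimension $p$, with $p\ll B\ll p^2$, the answer depends on a number $\lambda$: how far a Hessian can drift, relative to the strong convexity constant, while $p^2$ bits cross a link. If the minimizer moves by at most $\sigma$ per slot and the condition number is $\kappa$, the optimal worst-case error on networks of diameter $D$ has order $\sigma D\sqrt{\min\{\kappa,1+\lambda\}}$, up to a factor $\sqrt{\log n}$. The lower bound holds for all randomized algorithms. Its proof shows that the matrices of two parties are free, in the sense of free probability, over the matrices that they can communicate cheaply. The same fact shows that, for any two independent random Hessians, a second-order method of multipliers is asymptotically optimal, round by round, among all schemes with subquadratic communication.

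## I. Introduction

We study a network of $n$ nodes that must follow the solution of a changing least squares problem. At time $t$, node $i$ holds a strongly convex quadratic $f_{i,t}:\mathbb R^p\to\mathbb R$. By exchanging messages with its neighbors, every node has to estimate

$$x_t^*=\operatorname*{argmin}_{x\in\mathbb R^p}\ \sum_{i=1}^n f_{i,t}(x).\tag{1}$$

Each node knows its own Hessian. However, a Hessian has about $p^2$ entries and a typical message has about $p$. We ask how much of the benefit of second-order information survives this restriction.

For static problems with condition number $\kappa$, order $\sqrt\kappa$ rounds are necessary under span assumptions on the algorithm [2], [3]. Arjevani and Shamir [2] remove the assumption for one round and ask about several rounds. Other lower bounds count total bits, without polynomial dependence on $\kappa$ [4], [5], or count matrix-vector products [6]. On the algorithmic side, an approximate global Hessian reduces the number of rounds [7], and it can be quantized or learned gradually [8], [9].

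For dynamic problems, Mokhtari, Shi, Ling, and Ribeiro [1] introduce dynamic ESOM, a second-order method of multipliers that exchanges only vectors, and bound its steady state error. Other particular methods are analyzed in [10]–[12]. For centralized first-order span methods, the optimal error has order $\sigma\sqrt\kappa$, where $\sigma$ bounds the motion of the minimizer [13]. None of these lower bounds covers a network that spends many slots learning its Hessians through arbitrary messages. A tracking network has this option because it runs indefinitely.

Our goal is to find the best error when this option is allowed. Let $m$ be the strong convexity constant, let $\eta$ bound the change of a Hessian in one slot, and let each link carry $B$ bits per slot. In high dimension, the optimal worst-case error on networks of diameter $D$ is

$$\sigma D\sqrt{\min\{\kappa,\,1+\lambda\}},\qquad \lambda=\frac{\eta p^2}{mB},\tag{2}$$

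up to absolute constants and a factor $\sqrt{\log n}$.

We first define the communication model and a related two-party problem (Section II). We then describe a method that attains (2) and a method of multipliers for two nodes (Section III). We show that the latter is asymptotically optimal for every product distribution of Hessians. We also show that a small constant multiple of $p^2$ bits, exchanged in any number of rounds, cannot serve as a preconditioner, and we deduce the lower bound in (2) (Section IV). We end with the limitations of the results (Section V).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The adjoint of a matrix $X$ is $X^*$, and $|X|=(X^*X)^{1/2}$. The trace $\operatorname{tr}$ is normalized so that $\operatorname{tr}I=1$. Unless stated otherwise, $c,C,C_0,C_1$ are positive absolute constants.

## II. Problem Formulation

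The network is connected and has $n\ge2$ nodes and diameter $D$. The local functions are

$$f_{i,t}(x)=\tfrac12x^TH_{i,t}x-b_{i,t}^Tx .$$

In slot $t$, node $i$ reads the messages sent to it in slot $t-1$ and observes $H_{i,t}$ and $b_{i,t}$. It then reports an estimate $x_{i,t}$ and sends $B$ bits to each neighbor.

An algorithm is any measurable rule for doing this. Nodes know the network and the problem constants, share random bits, and have unlimited memory and computation. The minimax steady state error is

$$\mathcal E_p=\inf_{\text{algorithms}}\ \sup_{\text{sequences}}\ \limsup_{t\to\infty}\ \max_i\ \mathbb E\|x_{i,t}-x_t^*\|.$$

The supremum is over sequences of functions, fixed in advance, that satisfy Assumptions 1 and 2 of Section IV.

The lower bound passes through a problem with two parties. They hold independent random inputs that determine $N\times N$ matrices, and we consider a sequence of such problems with $N\to\infty$. A *protocol* is a deterministic rule for exchanging a prescribed number of bits. The inputs remain independent conditionally on its transcript.

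Suppose that the parties have already run a protocol $\Pi_0$, which represents what they learned in the past. An *extension* runs $\Pi_0$ and then exchanges $o(N^2)$ more bits in any number of rounds. Let $y$ be a random unit vector, independent of the inputs, with $\mathbb E\,yy^*=I/N$. For fixed $r\ge0$, an *$r$-round scheme* has three stages.

1. The parties run an extension without seeing $y$.
2. Both see $y$ and exchange $r$ rounds of simultaneous messages, with $o(N^2)$ bits in total.
3. The output is a function of $y$ and all the messages.

Our error criteria are expectations, so any shared randomness can be fixed. In the two-party problem, limits and $o(\cdot)$ refer to a fixed but arbitrary free ultrafilter. Thus bounded sequences always have limits, and these agree with ordinary limits when the latter exist.

## III. Second-Order Methods with Limited Bandwidth

In the first method, a root node maintains a preconditioner $\tilde H$. Time is divided into blocks. As in the long-step method of [13], the nodes store their functions at the start of each block. Let $\bar f$ be the average of the stored functions and let $\bar H$ be its Hessian.

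Starting from its previous output $z_0$, and keeping $\tilde H$ fixed during the block, the root computes

$$z_{l+1}=z_l-\tilde H^{-1}\nabla\bar f(z_l)\quad(0\le l\le K),\qquad z^+=\sum_{l=0}^{K+1}\pi_lz_l .\tag{3}$$

The weights are the coefficients of the polynomial

$$\pi(u)=\sum_l\pi_lu^l=u\,\frac{(-1)^K\,T_{2K+1}(\sqrt{1-u})}{(2K+1)\sqrt{1-u}},$$

where $T_{2K+1}$ is the Chebyshev polynomial. Note that $\pi(1)=1$.

### A. Decentralized implementation

The nodes use a spanning tree of depth at most $D$ and divide each link into three equal parts. One part carries the vectors in (3), one carries initial Hessians, and one carries Hessian increments.

Every real symmetric matrix is within $C_0\sqrt p$, in operator norm, of a symmetric integer matrix. Indeed, round the upper triangular entries independently and without bias. A symmetric matrix with independent, centered, bounded entries has expected norm $O(\sqrt p)$ [24, Sec. 4.4]. Therefore the grid step $h=e/(C_0\sqrt p)$ represents any Hessian within a chosen error $e$.

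**Algorithm 1: Curvature tracking with parameters $F,e,K$**

*Every $F$ slots:*

1. Node $i$ chooses a symmetric integer matrix $Z_i$ with $\|hZ_i-H_{i,t}\|\le e$.
2. The changes in the $Z_i$ are summed exactly up the tree, with their rows pipelined. The initial matrices are summed once on their own part of the links.
3. When the sums arrive, the root sets $\tilde H=\frac hn\sum_iZ_i+3eI$.

*In parallel, every $L=2D(K+2)$ slots:*

4. Nodes store their functions. The root runs (3), obtaining each gradient by one broadcast and one summation.
5. The root projects $z^+$ onto a known ball containing all minimizers and broadcasts it. Nodes report this point during the next block.

Let $M$ be the upper bound on the Hessians. The root uses $\tilde H=MI$ until the initial sums arrive, and uses it permanently if $M-m\le6e$.

### B. A method of multipliers for two nodes

Suppose that two nodes hold $H_1,H_2$ and want $x^*=(H_1+H_2)^{-1}y$. They share penalty matrices $\hat H_1,\hat H_2$. Starting from $v_1^0=v_2^0=0$, and with $\{i,j\}=\{1,2\}$, they iterate

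$$\begin{aligned}
\bar x^l&=(\hat H_1+\hat H_2)^{-1}(y+v_1^l+v_2^l),\\
x_i^{l+1}&=(H_i+\hat H_j)^{-1}(y+v_j^l),\\
v_i^{l+1}&=v_i^l+(\hat H_1+\hat H_2)(x_i^{l+1}-\bar x^l).
\end{aligned}\tag{4}$$

The second line is a Newton step on a local augmented Lagrangian. The third updates a multiplier by the consensus violation. Only $v_i^{l+1}$ is transmitted. Hence an $r$-round scheme computes $\bar x^r$ within $o(1)$ using $O(N\log N)$ bits per round.

**Remark 1.** Iteration (4) is a parallel Peaceman–Rachford method with matrix penalties. It also has the form of expectation propagation and vector approximate message passing [14]. Our contribution concerning (4) is its optimality against arbitrary messages.

## IV. Convergence Analysis

We compare the error of Algorithm 1 with that of all algorithms under the following conditions.

**Assumption 1.** For all $i,t$, we have $mI\preceq H_{i,t}\preceq MI$ and $\|b_{i,t}\|\le G$, with $m>0$. We write $\kappa=M/m$.

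**Assumption 2.** For all $i,t$, we have $\|x_t^*-x_{t-1}^*\|\le\sigma$ and $\|H_{i,t}-H_{i,t-1}\|\le\eta$.

**Assumption 3.** The network and $m,M,\sigma,G$ are fixed, with $G\ge nM\sigma D\sqrt\kappa$. The numbers $B$ and $\eta$ may depend on $p$. As $p\to\infty$,

$$B/p\to\infty,\qquad B/p^2\to0,\qquad \eta p^2/(mB)\to\lambda\in[0,\infty].$$

Thus a slot can carry a vector accurately, but cannot carry a Hessian. The bound $G$ only fixes the range for quantization. It places all minimizers in the ball of radius $G/m$.

The first lemma gives a contraction in the Euclidean norm, with no logarithmic loss from a change of norm.

**Lemma 1.** *If $\bar H\succeq mI$ and $0\preceq\tilde H-\bar H\preceq\Lambda mI$, then the minimizer $x^*$ of $\bar f$ satisfies*

$$\|z^+-x^*\|\le\frac{\sqrt\Lambda}{2K+1}\,\|z_0-x^*\|.$$

*Proof.* The matrix $X=I-\tilde H^{-1/2}\bar H\tilde H^{-1/2}$ has spectrum in $[0,1)$. Put $w=\tilde H^{1/2}(z_0-x^*)$. Then $\tilde H^{1/2}(z^+-x^*)=\pi(X)w$. Since $(1-u)\pi(u)^2\le u/(2K+1)^2$ on $[0,1]$,

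$$m\|z^+-x^*\|^2\le w^T(I-X)\pi(X)^2w\le\frac{w^TXw}{(2K+1)^2}\le\frac{\Lambda m\|z_0-x^*\|^2}{(2K+1)^2}.\qquad\blacksquare$$

The accuracy of $\tilde H$ is limited by the drift that occurs while it is transmitted. This gives the following bound.

**Theorem 1.** *Under Assumptions 1–3, on every connected network, Algorithm 1 with suitable parameters gives*

$$\limsup_{p\to\infty}\mathcal E_p\le C\sigma D\sqrt{\min\{\kappa,\,1+\lambda\log n\}}.$$

*Proof.* See Appendix A.

A matching lower bound must account for every use of the links. The next theorem identifies exactly what two parties can achieve, whatever they have learned before.

**Theorem 2.** *Let $H_1,H_2$ be independent random real symmetric matrices with spectra in $[m,M]$ and otherwise arbitrary distributions. Let $\Pi_0$ be any protocol. There is an extension whose transcript determines symmetric matrices $\hat H_1,\hat H_2$, with spectra in $[m,M]$, that have the following property. For every $r\ge0$ and every $r$-round scheme with output $\hat x$, iteration (4) satisfies*

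$$\lim\mathbb E\|\bar x^r-x^*\|^2\le\lim\mathbb E\|\hat x-x^*\|^2 .$$

*Proof.* See Appendices B and C.

No constant factor is lost. Once the penalties are agreed, one vector per node and round is as useful as any $o(N^2)$ bits.

We next bound what the past communication $\Pi_0$ can contribute. Let $U_1,U_2$ be independent Haar unitaries of size $q$, put $N=2q$, and define

$$W_1=\begin{pmatrix}0&0\\U_1&0\end{pmatrix},\qquad W_2=\begin{pmatrix}0&U_2\\0&0\end{pmatrix},\qquad W=W_1+W_2 .$$

For $\theta\in(0,1)$, put $k=1/(1-\theta^2)$ and $\mu=(1-\theta)^2/\theta\ge1/(4k^2)$. Party $i$ holds

$$H_i=(1+\mu/2)I-W_i-W_i^*,\tag{5}$$

whose condition number is at most $1+16k^2$. Since $W$ is unitary,

$$(H_1+H_2)^{-1}=\theta kP,\qquad P=\sum_{j\in\mathbb Z}\theta^{|j|}W^j .$$

Take $y$ uniform on the complex unit sphere. The product $U_2U_1$ is Haar distributed, so $\operatorname{tr}W^j\to0$ in probability for $j\ne0$. Consequently, in probability,

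$$\operatorname{tr}P\to1,\qquad \|Py\|^2\to2k-1 .\tag{6}$$

**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$, independent of $\theta$, with the following property. Let $\Pi_0$ use at most $\delta q^2$ bits, in any number of rounds. If an $r$-round scheme outputs an orthogonal projector $Q$ of rank $o(N)$, then*

$$\lim\big(\mathbb E\|QPy\|^2\big)^{1/2}\le2\sqrt{r+1}+5+\varepsilon\sqrt k .$$

*Proof.* See Appendix D.

In view of (6), order $k$ rounds are needed even to locate a small subspace that nearly contains the solution. This is the order of the square root of the condition number.

Two features of Theorem 3 are needed for tracking. The number of rounds in $\Pi_0$ is unrestricted, which matters because learning a Hessian takes $p^2/B\to\infty$ slots. Also, $\delta$ does not depend on the condition number, which produces the exponent $1/2$ in (2).

**Theorem 4.** *Under Assumptions 1–3, on the path with $n=D+1$ nodes,*

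$$\liminf_{p\to\infty}\mathcal E_p\ge c\,\sigma D\sqrt{\min\{\kappa,\,1+\lambda\}}.$$

*On any other connected network, the same bound holds with $c$ depending only on $n$.*

*Proof.* See Appendix E.

**Corollary 1.** *In high dimension, (2) gives the minimax error on paths within a factor $O(\sqrt{\log n})$. On every connected network, it gives the minimax error within factors depending only on $n$.*

*Proof.* Combine Theorems 1 and 4 with $\min\{\kappa,1+\lambda\log n\}\le2\log n\cdot\min\{\kappa,1+\lambda\}$. ∎

On a fixed network there are therefore three regimes.

- If $\lambda\lesssim1$, the error has order $\sigma D$, independently of $\kappa$. This includes fixed Hessians, which is the setting of the experiments in [1].
- If $1\lesssim\lambda\lesssim\kappa$, then $\lambda$ replaces the condition number. Quadrupling the bandwidth halves (2).
- If $\lambda\gtrsim\kappa$, the choice $\tilde H=MI$ is optimal in order. It uses only gradients of stored functions, so no use of Hessians improves the order of the worst-case error.

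## V. Conclusions

We determined the order of the optimal tracking error for decentralized dynamic least squares with limited bandwidth. The value of second-order information depends on how far a Hessian drifts during its own transmission. For two nodes, we also showed that a method of multipliers with matrix penalties is asymptotically optimal for every product distribution of Hessians.

The results are limits as the dimension grows, and the proofs give no rate in the dimension. A factor $\sqrt{\log n}$ remains between the bounds on paths. The upper bound is proved for quadratics, while the lower bound applies to any class containing them. The penalties in Theorem 2 depend on the distribution, and we do not claim that they can be computed efficiently.

## VI. Appendix

### A. Proof of Theorem 1

Take $F=D+\lceil C_1p^2(\log n)/B\rceil$ and $e=m+\eta F$. A change in $Z_i$ has norm at most $(2e+\eta F)/h\le3C_0\sqrt p$. Each row of a subtree sum is therefore an integer vector of norm at most $3C_0n\sqrt p$.

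By a volume comparison there are at most $(Cn)^p$ such vectors, so a row takes $O(p\log n)$ bits. For large $C_1$ and $p$, all rows reach the root within $F$ slots. The initial sums have bounded size and arrive in finite time.

From then on, the root's information is at most $2F$ slots old. At the start of each block,

$$\Big\|\frac hn\sum_iZ_i-\bar H\Big\|\le e+2\eta F\le3e .$$

Hence Lemma 1 applies with $\Lambda=\min\{\kappa-1,6e/m\}$. Choose $K=\lceil\sqrt\Lambda\rceil$, so that its contraction factor is at most $1/2$.

A block consists of a bounded number of operations, whose arguments and Lipschitz constants are bounded independently of $p$. A bounded vector can be sent within error $\epsilon$ using $O(p\log(1/\epsilon))$ bits. Since $B/p\to\infty$, quantization changes the output of a block by $o(1)$, uniformly over blocks.

Let $d_s$ be the distance from the output of block $s$ to the minimizer of its stored functions. Projection does not increase this distance, so

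$$d_s\le\tfrac12(d_{s-1}+L\sigma)+o(1).$$

Thus $\limsup_sd_s\le L\sigma+o(1)$. An output is reported within $2L$ slots of the start of its block. The steady state error is therefore at most $3L\sigma+o(1)=6\sigma D(K+2)+o(1)$.

If $\lambda<\infty$, then $\eta\to0$ and $e/m\to1+C_1\lambda\log n$. In all cases $\Lambda\le\kappa-1$. The claim follows. ∎

### B. Protocols and freeness

Freeness over a subalgebra is known for particular ensembles, such as permutation invariant [16] and Gaussian [17] matrices. A related use of low-entropy subalgebras appears in [18]. Here the subalgebra is defined by communication, and the distributions are arbitrary.

**The algebras.** Let $\mathcal M$ consist of sequences of complex $N\times N$ matrices that are functions of the inputs and are uniformly bounded in operator norm. Put

$$\tau(X)=\lim\mathbb E\operatorname{tr}X,\qquad\|X\|_2^2=\tau(X^*X),\qquad\|X\|_1=\tau(|X|).$$

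Identify sequences at $\|\cdot\|_2$ distance zero. Then $\mathcal M$ is a $C^*$-algebra with a faithful trace. Let $L^2$ be its Hilbert space completion. The assumptions on $y$ give

$$\lim\mathbb E\|Xy\|^2=\|X\|_2^2 .\tag{7}$$

Let $\mathcal P$ consist of the *public* elements, those represented by a function of the transcript of some extension. Let $\mathcal A_i$ consist of the elements represented by a function of input $i$ and such a transcript.

Any countable family of extensions has a common refinement. In dimension $N$, run the first $l(N)$ of them, where $l(N)\le N$ is the largest $l$ for which their total extra length is at most $N^2/l$, or zero if there is none. Then $l(N)\to\infty$, and the extra length is $o(N^2)$. In particular, $\mathcal P$ and $\mathcal A_i$ are $C^*$-subalgebras.

Given $X$, take a common refinement $\Pi$ of a sequence of extensions along which $\|\mathbb E[X\mid\Pi]\|_2$ approaches its supremum. Further refinement cannot increase this norm. By Pythagoras' theorem, it cannot change the element $EX:=\mathbb E[X\mid\Pi]$ either.

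Thus $E$ is the orthogonal projection onto $\mathcal P$. It inherits complete positivity and $\mathcal P$-bilinearity from conditional expectation. Conditioning also on input $i$ gives the corresponding projection $E_i$ onto $\mathcal A_i$.

A *reduced word* of length $j\ge1$ is a product $c_j\cdots c_1$ whose letters alternate between $\mathcal A_1$ and $\mathcal A_2$ and satisfy $Ec_l=0$. Its *pattern* is the sequence of owners of its letters.

**Lemma 2.** *Let $w$ be a reduced word of length $j>r$. If an $r$-round scheme outputs an orthogonal projector $Q$ of rank $o(N)$, then $\lim\mathbb E\|Qwy\|^2=0$.*

The proof combines an induction in the style of pointer chasing [21] with the revelation of high-variance directions, an idea also used in [22].

*Proof.* Scale the letters so that their representatives have norm at most one. Enlarge the extension so that each letter is known to its owner. We may assume $r=j-1$.

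*One step.* Let $\mathcal F$ consist of the messages sent up to some point of a scheme, together with $y$ if it has been revealed. Let $a$ be a letter and $v$ a random vector with $\|v\|\le1$. Let $Q$ have rank at most $\nu$, where $1\le\nu=o(N)$. Suppose that:

- (i) $(Q,v)$ is independent of $a$ given $\mathcal F$;
- (ii) for every $\nu'=o(N)$, the expected sum of the $\nu'$ largest eigenvalues of $\mathbb E[vv^*\mid\mathcal F]$ tends to zero.

We claim that $\mathbb E\|Qav\|^2\to0$.

Regard $a$ as a vector in $\mathbb C^{N^2}$. Its conditional second moment matrix given $\mathcal F$ has eigenvalues summing to at most $N$. Put $\ell=\lceil\sqrt{\nu N^3}\rceil=o(N^2)$. Write $a=a'+a''$, where $a'$ is the projection onto the top $\ell$ eigenvectors. The conditional second moment matrix of $a''$ has norm at most $N/\ell$.

We first show that $\gamma:=\mathbb E\|a'\|_F^2/N\to0$. Fix $\epsilon>0$. With $O(\ell\log(1/\epsilon))$ more bits, the owner can send $\tilde a$ with $\|\tilde a\|_F\le\sqrt N$ and $\|\tilde a-a'\|_F\le\epsilon\sqrt N$. Put $\mathcal F'=(\mathcal F,\tilde a)$. Since $\|a'\|_F^2=\langle a',a\rangle$,

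$$\gamma\le\epsilon+\frac{|\mathbb E\langle\tilde a,a\rangle|}N\le\epsilon+\Big(\mathbb E\operatorname{tr}\big|\mathbb E[a\mid\mathcal F']\big|^2\Big)^{1/2}.$$

The last term tends to zero. Otherwise, fixing a suitable value of $y$ in each dimension would give an extension that contradicts $Ea=0$. Hence $\gamma\to0$.

Now put $\nu'=\lfloor\sqrt\gamma N\rfloor+1=o(N)$. Write $v=v'+v''$, where $v'$ is the projection onto the top $\nu'$ eigenvectors of $\mathbb E[vv^*\mid\mathcal F]$. The conditional second moment matrix of $v''$ has norm at most $1/\nu'$. By (i) and (ii),

$$\mathbb E\|Qav'\|^2\to0,\qquad\mathbb E\|Qa'v''\|^2\le\frac{\gamma N}{\nu'}\to0,\qquad\mathbb E\|Qa''v''\|^2\le\frac{\nu N}{\ell}\to0 .$$

For the last bound, expand in an orthonormal basis of the range of $Q$. This proves the claim.

*Induction on $j$.* For $j=1$, apply the claim with $v=y$ and with $\mathcal F$ equal to the transcript of the extension.

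For $j>1$, put $v_0=y$. In round $l=1,\dots,j-1$, let the owner of $c_l$ also send a point $v_l$ of the unit ball within $1/N$ of $c_lv_{l-1}$. This costs $O(N\log N)$ bits, and $\|v_l-c_l\cdots c_1y\|\le l/N$.

Let $\mathcal F_0$ be everything public after $j-2$ rounds. Obtain $\mathcal F$ by adding the round $j-1$ message of the owner of $c_j$. Given $\mathcal F$, the letter $a=c_j$ depends only on its owner's input, while $Q$ and $v=v_{j-1}$ depend only on the other input. This gives (i).

The law of that other input is the same given $\mathcal F$ as given $\mathcal F_0$. Hence the projector onto the top eigenvectors of $\mathbb E[vv^*\mid\mathcal F]$ is the output of a $(j-2)$-round scheme. The induction hypothesis for $c_{j-1}\cdots c_1$ gives (ii), and the claim completes the induction. ∎

**Freeness.** Apply Lemma 2 with $r=0$ and with $Q$ the projector onto $dy$, where $d\in\mathcal P$. This gives $\tau(d^*w)=0$. Hence $Ew=0$ for every reduced word, which means that $\mathcal A_1$ and $\mathcal A_2$ are *free over* $\mathcal P$.

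To compute $E(w^*w')$ for reduced words, examine the two adjacent middle letters. If their owners differ, the product is reduced. Otherwise their product can be replaced by its expectation, because its centered part gives a reduced word.

Repeating this shows that $E(w^*w')=0$ unless the patterns agree. If they agree, and $w=xz$ and $w'=x'z'$ are cut at the same place, it shows that

$$E(w^*w')=E\big(z^*E(x^*x')z'\big).\tag{8}$$

Let $\mathcal M_0$ be the algebra generated by $\mathcal A_1$ and $\mathcal A_2$. It is spanned by $\mathcal P$ and the reduced words. Let $\mathsf L_r$ be the orthogonal projection of $L^2$ onto the closed span of $\mathcal P$ and the reduced words of length at most $r$. It commutes with adjoints and with multiplication by $\mathcal P$ on either side. Lemma 2 and (7) give

$$\lim\mathbb E\|QXy\|^2\le\|\mathsf L_rX\|_2^2\tag{9}$$

for every $X$ in the norm closure of $\mathcal M_0$. Such an $X$ decomposes orthogonally as $EX+X^{(1)}+X^{(2)}$, where $X^{(i)}$ collects the words whose leftmost letter is in $\mathcal A_i$.

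**Inverses.** Let $\mathcal T$ be the Hilbert space obtained from $\mathcal M\otimes L^2$ with the positive semidefinite form

$$\langle x\otimes z,\,x'\otimes z'\rangle=\langle z,\,E(x^*x')z'\rangle .$$

It is an $\mathcal M$-bimodule in which $xd\otimes z=x\otimes dz$ for $d\in\mathcal P$, and $1\otimes\mathsf L_r$ is an orthogonal projection on it. The derivation used below and the subordination identities (10) go back to Voiculescu [19], [20]. We include the proofs.

**Lemma 3.** *Let $A_i\in\mathcal A_i$, and suppose that $A=A_1+A_2$ has a positive invertible Hermitian part. Put $S=A^{-1}$, $g=ES$, and $\hat A_i=g^{-1}E(SA_i)\in\mathcal P$. For $\{i,j\}=\{1,2\}$,*

$$g=(\hat A_1+\hat A_2)^{-1},\qquad E_iS=(A_i+\hat A_j)^{-1},\tag{10}$$

$$S^{(i)}=a_i\big(g+S^{(j)}\big),\qquad a_i:=(E_iS)g^{-1}-I,\qquad Ea_i=0,\tag{11}$$

$$\big\|S\otimes\mathsf L_r(A_1S)-SA_1\otimes\mathsf L_rS\big\|\le\sqrt{r+1}\,\|S\|_2 .\tag{12}$$

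*Proof.* The Hermitian parts of $S$, $g$, and $E_iS$ are positive and invertible, so these elements are invertible.

Set $\partial a=a\otimes I-I\otimes a$ on $\mathcal A_1$ and $\partial=0$ on $\mathcal A_2$. These derivations both vanish on $\mathcal P$. They therefore extend by the Leibniz rule to formal sums of products, that is, to the algebraic free product over $\mathcal P$.

For a reduced word $w=c_j\cdots c_1$, we get

$$\partial w=\sum_{l=0}^j s_l\;c_j\cdots c_{l+1}\otimes c_l\cdots c_1 .$$

Here $s_l=1$ if $c_{l+1}$ belongs to party 1, $s_l=-1$ if $c_l$ does, and $s_l=0$ otherwise. Terms with different patterns or different cuts are orthogonal. By (8), each cut preserves the norm of a sum of words with the same pattern. Since $1\otimes\mathsf L_r$ retains at most $r+1$ cuts, every formal sum $f$ satisfies

$$\|(1\otimes\mathsf L_r)\partial f\|\le\sqrt{r+1}\,\|f\|_2 .\tag{13}$$

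The map $x\otimes z\mapsto E(x)z$ is a contraction, being the adjoint of the isometry $z\mapsto I\otimes z$. It retains only the cut $l=j$, so it sends $\partial f$ to $-f^{(1)}$.

For small $u>0$, we have $\|I-uA\|<1$ and $S=u\sum_{l\ge0}(I-uA)^l$. The derivatives of the partial sums converge in $\mathcal T$ to

$$-S(\partial A_1)S=S\otimes A_1S-SA_1\otimes S .$$

Now (13) gives (12), and the contraction gives $S^{(1)}=g(\hat A_1-A_1)S$. The identity $\hat A_1+\hat A_2=g^{-1}$ follows from $SA=I$. Therefore

$$g+S^{(2)}=S-S^{(1)}=g(A_1+\hat A_2)S .$$

Apply $E_1$ and use $S^{(2)}\perp\mathcal A_1$ to get (10) for $i=1$. The same display then reads $S=(E_1S)g^{-1}(g+S^{(2)})$, which gives (11). The case $i=2$ is symmetric. ∎

### C. Proof of Theorem 2

Apply Lemma 3 with $A_i=H_i$ and put $\hat H_i=\hat A_i$. We have

$$(H_1+MI)^{-1}\preceq S\preceq(H_1+mI)^{-1}.$$

Applying $E_1$ and inverting gives $mI\preceq\hat H_2\preceq MI$. The same holds for $\hat H_1$. Both elements are public and real, so one extension provides real symmetric representatives with spectra in $[m,M]$.

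By (10), iteration (4) can be written as

$$gv_i^{l+1}=a_i(gy+gv_j^l),\qquad\bar x^l=gy+gv_1^l+gv_2^l .$$

Multiplication by $a_i$ increases the length of every term of $g+S^{(j)}$ by exactly one. Hence (11) gives $\mathsf L_{l+1}S^{(i)}=a_i(g+\mathsf L_lS^{(j)})$. By induction, $gv_i^l=(\mathsf L_lS^{(i)})y$ and $\bar x^r=(\mathsf L_rS)y$.

Given any $r$-round scheme, run (4) in parallel with it. Let $Q$ project onto the difference of the two outputs. Up to a quantization error $o(1)$,

$$\|x^*-\hat x\|\ge\|(I-Q)(x^*-\bar x^r)\| .$$

Inequality (9), applied to $X=S-\mathsf L_rS$, gives $\mathbb E\|Q(x^*-\bar x^r)\|^2\to0$. The claim follows. ∎

### D. Proof of Theorem 3

We use two facts about a Haar unitary $U$ of size $q$.

- If $\phi$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\Pr(|\phi(U)-\mathbb E\phi(U)|>u)\le4e^{-cqu^2/\Lambda^2}$ [23].
- For fixed $j$, uniformly over deterministic contractions $V$, we have $\mathbb E\operatorname{tr}|(VU)^j|^2=(\operatorname{tr}V^*V)^j+o(1)$. This follows from the asymptotic freeness of $U$ and deterministic matrices [15]. Uniformity follows by passing to subsequences on which the $*$-moments of $V$ converge.

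Let $I_1,I_2$ project onto the two coordinate blocks. Put $R=(I-\theta W)^{-1}$, $g=ER$, and $Y=EP$. Then

$$P=R+R^*-I,\qquad R^*R=RR^*=kP,\qquad\|R\|_2^2=k .$$

The main task is to show that $Y$ is close to $I$, uniformly in $\theta$.

*Step 1: public substitutes for $W_1,W_2$.* Apply Lemma 3 with $A_1=-\theta W_1$ and $A_2=I-\theta W_2$. Put $\hat W_i=\theta g^{-1}E(RW_i)$ and $\hat W=\hat W_1+\hat W_2$. Then

$$g=(I-\hat W)^{-1},\qquad\alpha:=E_1R=(I-T)^{-1},\qquad T:=\theta W_1+\hat W_2 .$$

The definition gives $\hat W_2I_1=0$. Comparing $(I-T)\alpha=I$ with $E_1[(I-\theta W)R]=I$ gives $\hat W_2\alpha=\theta E_1(W_2R)$, so $I_2\hat W_2=0$. Thus $\hat W_2$ occupies the same block as $W_2$. By symmetry, $\hat W_1$ occupies the same block as $W_1$.

Moreover,

$$0\preceq Y=g+g^*-I=g^*(I-\hat W^*\hat W)g .$$

Hence $\hat W$ is a contraction. Define

$$\Delta=(I-\hat W^*\hat W)^{1/2},\qquad\Delta_T=(I-T^*T)^{1/2}.$$

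Both are public and block diagonal, and $I_2\Delta=I_2\Delta_T$. Choose public representatives of the $\hat W_i$ that are contractions on the correct blocks. They define the random number $s_\theta=\operatorname{tr}\hat W^*\hat W$.

*Step 2: improving a bound on $s_\theta$.* Fix $0<\rho\le1/200$. Let $\Omega$ be an event determined by an extension, with positive limiting probability, on which $s_\theta\le1/8$. In this step, $\tau$ and its norms are computed conditionally on $\Omega$. The indicator of $\Omega$ is central and public, so $E$ and $E_1$ remain trace preserving orthogonal projections.

We show that, if $\delta$ is small enough in terms of $\rho$ alone, then

$$\tau(\hat W^*\hat W)\le8\rho,\qquad\|Y-I\|_1\le16\rho .\tag{14}$$

Fix an even integer $J$ and put $\zeta=CJ\sqrt\delta$. We claim that, for $1\le j<J$,

$$\omega^2:=\|T^J\|_2^2\le2^{-J}+\zeta,\qquad|\tau(T^j)|\le\zeta,\qquad\|E(I_2T^j)\|_2^2\le\zeta .\tag{15}$$

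Take one extension that determines $\Omega$, $\hat W_2$, and the contractions $d_j=E(I_2T^j)$. Its transcript has at most $2^{2\delta q^2}$ values. For each value in $\Omega$, freeze these public matrices and let $U_1$ have its unconditional Haar law.

Then $\operatorname{tr}T^j$ and $\operatorname{tr}(d_j^*I_2T^j)$ have mean zero, by the block structure and invariance under $U_1\mapsto e^{\mathrm i\varphi}U_1$. The nonzero block $V$ of $\hat W_2$ has $\operatorname{tr}V^*V\le1/4$. The second fact above therefore bounds the mean of $\operatorname{tr}|T^J|^2$ by $2^{-J}+o(1)$.

All these functions are $2J/\sqrt N$-Lipschitz. For large $C$, concentration and a union bound show that, with probability tending to one, they are within $\zeta$ of their means for all transcript values simultaneously. This includes the value actually produced, and (15) follows.

Now put $\alpha_J=\sum_{j=0}^{J-1}T^j=\alpha(I-T^J)$, $X=\Delta_T\alpha$, and $X_J=\Delta_T\alpha_J$. Since $X^*X=\alpha+\alpha^*-I$, relation (6) gives $\|X\|_2^2=\tau(P)=1$. Since $T\alpha_J=\alpha_J-(I-T^J)$,

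$$\begin{aligned}
\|X_J\|_2^2&=\|\alpha_J\|_2^2-\|T\alpha_J\|_2^2\\
&=2\operatorname{Re}\tau\big(\alpha_J^*(I-T^J)\big)-\|I-T^J\|_2^2\\
&\ge1-2J\zeta-(2J+3)\omega .
\end{aligned}$$

Also $X-X_J=XT^J$, and $|\tau(X_J^*XT^J)|\le\|X_J\|\,\|X\|_2\,\omega\le J\omega$. Expanding $\|X_J+(X-X_J)\|_2^2=1$ gives

$$\|X-X_J\|_2^2\le2J\zeta+(4J+3)\omega .$$

Choose $J$ large and then $\delta$ small, so that the right side is at most $\rho^2$ and $J\sqrt\zeta\le\rho$. These choices do not involve $\theta$.

We have $E(I_2X)=I_2\Delta g$. By (15), $E(I_2X_J)$ is within $J\sqrt\zeta$ of $I_2\Delta$. Thus $\|I_2(\Delta g-\Delta)\|_2\le2\rho$. Exchanging the parties gives the same bound for $I_1$, so

$$\|\Delta g-\Delta\|_2\le4\rho .$$

Since $\|\Delta g\|_2^2=\tau(Y)=1$, we obtain $\tau(\hat W^*\hat W)=1-\|\Delta\|_2^2\le8\rho$. Finally,

$$\|Y-I\|_1\le\|(\Delta g)^*\Delta g-\Delta^2\|_1+\tau(\hat W^*\hat W)\le16\rho .$$

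This proves (14).

*Step 3: continuation in $\theta$.* For every $\theta$, the event $\{9\rho<s_\theta\le1/8\}$ has limiting probability zero. Otherwise (14), applied to this event, would give $9\rho\le8\rho$.

The element $\hat W=I-g^{-1}$ is norm continuous on $0\le\theta<1$ and vanishes at zero. Choose a finite grid from zero to the desired $\theta$, fine enough that consecutive values of $s_\theta$ differ by at most $1/16$ with probability tending to one.

Since $9\rho<1/16$, induction along the grid gives $s_\theta\le9\rho$ with probability tending to one. Taking $\Omega=\{s_\theta\le1/8\}$ shows that (14) holds unconditionally.

*Step 4: the part of $R$ computable in $r$ rounds.* Put $\xi=\mathsf L_rR$ and $\Sigma=I_1-I_2$. We have $\theta RW_1=(R-I)I_1$ and $\theta W_1R=I_2(R-I)$. The tensor in (12) therefore equals

$$R\Sigma\otimes\xi-I_1\otimes\xi+RI_2\otimes I .$$

The last two terms each have norm at most $\sqrt k$. The first has squared norm $k\langle\xi,\Sigma Y\Sigma\,\xi\rangle$. Hence

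$$\langle\xi,\Sigma Y\Sigma\,\xi\rangle\le(\sqrt{r+1}+2)^2 .$$

Let $d$ be the square root of the positive part of $I-\Sigma Y\Sigma$. It is a public contraction, and $\tau(d^2)\le16\rho$ by (14). Since $d\xi=\mathsf L_r(dR)$,

$$\|d\xi\|_2^2\le\|dR\|_2^2=k\,\tau(d^2Y)\le32\rho k .$$

Using $I\preceq\Sigma Y\Sigma+d^2$, we conclude that $\|\xi\|_2\le\sqrt{r+1}+2+\sqrt{32\rho k}$. Finally, $\mathsf L_rP=\xi+\xi^*-I$. Choose $\rho$ with $2\sqrt{32\rho}\le\varepsilon$ and apply (9). ∎

### E. Proof of Theorem 4

We construct a random admissible sequence from independent epochs of fixed length. Each epoch starts and ends with $H_{i,t}=mI$ and $b_{i,t}=0$.

Suppose that, for all large $p$ and every algorithm, a designated node and slot in each epoch satisfy

$$\mathbb E\min\{\|x_{i,t}-x_t^*\|,\,\Gamma\}\ge\Gamma/2 .\tag{16}$$

Then the reverse Fatou lemma gives a fixed sequence with steady state error at least $\Gamma/2$.

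*The delay bound.* Keep all Hessians equal to $mI$. Choose a unit vector $u$ and a fair random sign. In slots $j=1,\dots,D$, set $b_{1,t}=\pm jnm\sigma u$, with all other linear terms zero. Then reverse the motion.

In slot $D$, a node at distance $D$ from node 1 has no information about the sign, while $x_t^*=\pm\sigma Du$. Thus (16) holds with $\Gamma=\sigma D$.

*The curvature bound.* Take $\delta$ from Theorem 3 with $\varepsilon=1/10$, and set

$$k=\min\{1/6,\sqrt\delta/33\}\,\sqrt{\min\{\kappa-1,\lambda\}} .$$

If $k<2500$, the delay bound suffices. Otherwise let $\theta=\sqrt{1-1/k}$ and $q=\lfloor p/4\rfloor$. Identify the first $4q$ real coordinates with $\mathbb C^{2q}$. On the remaining coordinates, keep curvature $m$ and zero linear terms.

Party 1 controls the first $n_0=\lfloor(n+1)/3\rfloor$ nodes of the path, and party 2 controls the last $n_0$. Then $n_0\ge n/4$, and the groups are at distance $\ell=n+1-2n_0\ge D/3$. Put

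$$\beta=\frac{nm}{n_0\mu}\le16k^2m,\qquad r=\lfloor k/100\rfloor-1,\qquad\Gamma=r\ell\sigma\ge\frac{\sigma Dk}{600}.$$

Each epoch draws fresh $U_1,U_2,y$ and has three stages.

1. Over $\lceil2\beta/\eta\rceil$ slots, move the Hessians in group $i$ linearly from $mI$ to $mI+\beta(I-W_i-W_i^*)$. All linear terms stay zero. The final aggregate Hessian is $n_0\beta(H_1+H_2)$, with $H_i$ as in (5).
2. Keep the Hessians fixed. In slots $j=1,\dots,r\ell$, give all nodes the same multiple of $y$ as their linear term, chosen so that $x_t^*=j\sigma Py/\sqrt{2k}$.
3. Reverse stage 2 and then stage 1.

The Hessian constraints hold because $m+2\beta\le m(1+32k^2)\le M$. If $\|Py\|^2\le2k$, the minimizer moves by at most $\sigma$ per slot and $\|b_{i,t}\|\le M\Gamma\le G$.

By (6), this last condition fails with probability $o(1)$. When it fails, replace the epoch by a constant one. This changes the left side of (16) by $o(1)$, so we analyze the unmodified epoch.

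Fix the algorithm's randomness and all earlier epochs. The functions of the middle nodes are known to both parties. Therefore the parties can simulate the network by announcing the messages that leave their groups, which costs $2B$ bits per slot. Stage 1 is a protocol $\Pi_0$, independent of $y$, whose length for large $p$ is

$$2B\lceil2\beta/\eta\rceil\le\big(1024k^2/\lambda+o(1)\big)q^2\le\delta q^2 .$$

In stage 2, a message leaving one group needs $\ell$ slots to affect the other. Each simultaneous round therefore simulates $\ell$ slots. After $r-1$ rounds, party 1 can compute the estimate of node 1 in slot $r\ell$.

In round $r$, party 1 announces the direction of this estimate within $1/q$. Let $Q$ project onto the announced direction. Stage 2 uses $O(r\ell B+q\log q)=o(q^2)$ bits, so this is an $r$-round scheme.

Since $k\ge2500$ and $r+1\le k/100$, Theorem 3 and (6) give

$$\lim\mathbb E\|(I-Q)Py\|\ge\sqrt{2k-1}-0.4\sqrt k\ge\sqrt k .$$

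In slot $r\ell$, we have $\|x_{1,t}-x_t^*\|\ge\|(I-Q)x_t^*\|-o(1)$. The norm on the right is uniformly bounded, and it is at most $\Gamma$ with probability tending to one. The left side of (16) therefore has limit at least $\Gamma/\sqrt2$.

This holds for every ultrafilter and for every choice of algorithm, epoch, and history in each dimension. Hence (16) holds uniformly for all large $p$. Together with the delay bound, this proves the theorem on paths.

On a general network, let the parties control two single nodes and announce all messages leaving them. Take $n_0=\ell=1$. The simulation then costs at most $2nB$ bits per slot, and $\beta\le4nk^2m$. Reducing $k$ by a factor depending only on $n$ gives the same argument. Since $D<n$, the stated bound follows. ∎
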